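# An Elementary Proof of the Nonsmooth Maximum Principle and the Adjoint Inclusion for the Value Function with an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of Sagara's necessary conditions for infinite-horizon optimal control: the maximum principle in normal form, with an adjoint arc whose negative lies in the partial generalized gradient of the value function. We assume that a tube about the optimal arc lies in the state constraint set, that on this tube the measurable data are Lipschitz in the state with a locally integrable rank, and that the value function is Lipschitz in the state there. Letting the state jump at finitely many instants reduces the problem to a minimization in finitely many variables, and the finite intersection property completes the proof. No maximum principle is quoted. Under the same assumptions, the argument shows that the inclusion for the value function holds at every instant, rather than almost every instant.

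**Key Words:** Nonsmooth maximum principle; Infinite horizon; Value function; Adjoint inclusion; Needle variation.

**MSC2020:** 49K15, 49L20, 49J52.

## 1 Introduction

The adjoint variable of the maximum principle is commonly read as a shadow price, that is, as the negative gradient of the value function $V$ along the optimal arc $x_0(\cdot)$. When $V$ is only Lipschitz in the state, this reading becomes the inclusion

$$-p(t)\in\partial_xV(t,x_0(t)), \tag{1.1}$$

where $\partial_x$ is the generalized gradient of Clarke [4]. The inclusion is especially useful with an infinite horizon, where the natural transversality condition can fail (see Halkin [8]). With nonsmooth data the adjoint arc need not be unique, and the difficulty is to find a single arc that satisfies both the maximum principle and (1.1).

Clarke and Vinter [5] found such an arc on a finite horizon, with (1.1) valid at the initial time and almost everywhere. Sagara [11, Theorem 3.1] carried their result to an infinite horizon, building also on Ye [13]. His proof adds a new control to the dynamics, prices it by means of $\partial_xV$, and applies the nonsmooth maximum principle to truncations of the enlarged problem. It requires an inequality from [5], measurability results for $\partial_xV$, and two diagonal arguments based on weak compactness and a closure theorem.

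Among later works, Cannarsa and Frankowska [2] obtain a normal maximum principle with sensitivity relations on an infinite horizon when $V$ is locally Lipschitz. Khlopin [9] gives a brief derivation for continuous data that are differentiable in the state, by quoting a finite-horizon theorem that already contains the sensitivity relation. For active state constraints see Bettiol, Frankowska and Vinter [1], and for Banach spaces see Frankowska and Sagara [7].

The aim of this paper is to prove Sagara's Theorem 3.1 directly. The main observation is that (1.1) need only be arranged at finitely many instants, since the candidate arcs form a compact set. At those instants we let the state jump. The inequality that prices the jumps is then a telescoping sum of dynamic programming inequalities. To first order a needle variation is also a jump, so the maximum condition and (1.1) both come from minimizing one function of finitely many variables.

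The proof uses no maximum principle, variational principle, weak compactness or calculus of generalized gradients. Beyond basic real analysis and differential equations, it needs only the measurable selection theorem, which is applied once. It also gives more than the original statement. Under the hypotheses of [11, Theorem 3.1], and indeed under the weaker Hypothesis 3.1 below, (1.1) holds for *every* $t$. In [11, Corollary 3.2], following [5], this conclusion requires an additional semicontinuity or convexity assumption. The sufficiency theorems of [11] are not considered here.

Several ingredients are borrowed. Pricing a displacement of the state by a support function of $\partial_xV$ is the idea of Clarke and Vinter [5]. Packets of needle variations go back to Pontryagin et al. [10], and the mollification of Lipschitz data to Warga [12]. The passage from finite packets to a universal multiplier by the finite intersection property is due to Dubovitskii and Milyutin; see Dmitruk and Osmolovskii [6] for the smooth case and its history. Our contribution is to replace the additional control of [5] by finitely many jumps and to treat these jumps and the needles together.

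## 2 Preliminary

We write $B$ for the open unit ball of $\mathbb R^n$, $\mathscr L$ for the Lebesgue $\sigma$-algebra of $[0,\infty)$, and $\mathscr B^m$ for the Borel $\sigma$-algebra of $\mathbb R^m$. If $g:\mathbb R^n\to\mathbb R$ is Lipschitz of rank $K$ near $x$, put

$$g^\circ(x;w)=\limsup_{y\to x,\ \theta\downarrow0}\frac{g(y+\theta w)-g(y)}{\theta},\qquad \partial g(x)=\{\zeta\mid\langle\zeta,w\rangle\le g^\circ(x;w)\ \ \forall w\in\mathbb R^n\}.$$

The function $g^\circ(x;\cdot)$ is sublinear and Lipschitz of rank $K$ (see [4, Proposition 2.1.1]). Moreover,

$$g(y+v)-g(y)\le g^\circ(x;v)+o(\|v\|)\quad\text{as }(y,v)\to(x,0). \tag{2.1}$$

Otherwise there would be a violating sequence along which $v/\|v\|$ converges to some $w$, and Lipschitz continuity would contradict the definition of $g^\circ(x;w)$. For functions of several arguments, $g^\circ$ and $\partial_xg$ refer to the state variable.

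We use the following form of the projection and measurable selection theorems (see Castaing and Valadier [3, Theorems III.22 and III.23]).

**Theorem 2.1.** *If $A\in\mathscr L\times\mathscr B^m$, then the projection $E$ of $A$ on $[0,\infty)$ belongs to $\mathscr L$, and there is a measurable $u:E\to\mathbb R^m$ with $(t,u(t))\in A$ for every $t\in E$.*

## 3 Necessary Condition for Optimality

Let $L$ and $f$ be $\mathscr L\times\mathscr B^n\times\mathscr B^m$-measurable functions on $[0,\infty)\times\mathbb R^n\times\mathbb R^m$ with values in $\mathbb R$ and $\mathbb R^n$, respectively. Let $\Omega(t)\subset\mathbb R^n$, and let $U:[0,\infty)\rightrightarrows\mathbb R^m$ have an $\mathscr L\times\mathscr B^m$-measurable graph. Consider the problem

$$\begin{aligned}\min\ &\int_0^\infty L(t,x(t),u(t))\,dt\\ \text{s.t. }&\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\ &x(t)\in\Omega(t)\ \text{ for every }t,\qquad x(0)\text{ given}.\end{aligned}\tag{P}$$

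An *admissible process* on an interval consists of a locally absolutely continuous $x(\cdot)$ and a measurable $u(\cdot)$ that obey the dynamics and the two constraints there, with $L(\cdot,x(\cdot),u(\cdot))$ integrable. The value function $V(t,x)$ is the infimum of $\int_t^\infty L\,ds$ over admissible processes on $[t,\infty)$ starting from $x$. The Hamiltonians are

$$H_P(t,x,u,p)=\langle p,f(t,x,u)\rangle-L(t,x,u),\qquad H(t,x,p)=\sup_{u\in U(t)}H_P(t,x,u,p).$$

Throughout, $(x_0(\cdot),u_0(\cdot))$ is an admissible process that solves (P).

### 3.1 Maximum Principle with an Infinite Horizon

**Hypothesis 3.1.** There are $\varepsilon>0$ and a locally integrable function $\kappa\ge0$ such that, for every $t\ge0$:

(i) $x_0(t)+\varepsilon B\subset\Omega(t)$;

(ii) $f(t,\cdot,u)$ and $L(t,\cdot,u)$ are Lipschitz of rank $\kappa(t)$ on $x_0(t)+\varepsilon B$ for every $u\in U(t)$;

(iii) $V(t,\cdot)$ is finite and Lipschitz, of some rank $K(t)$, on $x_0(t)+\varepsilon B$.

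Hypothesis 3.1 of [11] implies this one, with $\kappa=k_f+k_L$ and $K(t)$ constant. Its conditions (ii) and (iv), an integrable bound on $L$ and an integrability condition on the Lipschitz ranks, will not be needed.

**Theorem 3.1.** *Under Hypothesis 3.1, there is a locally absolutely continuous $p:[0,\infty)\to\mathbb R^n$ such that*

(i) $-\dot p(t)\in\partial_xH_P(t,x_0(t),u_0(t),p(t))$ *for a.e. $t\ge0$;*

(ii) $H_P(t,x_0(t),u_0(t),p(t))=H(t,x_0(t),p(t))$ *for a.e. $t\ge0$;*

(iii) $-p(t)\in\partial_xV(t,x_0(t))$ *for every $t\ge0$.*

Condition (iii) contains both conditions (iii) and (iv) of [11, Theorem 3.1]. It also gives $\|p(t)\|\le K(t)$, so the transversality condition $\lim_{t\to\infty}p(t)=0$ holds whenever $K(t)\to0$.

### 3.2 Auxiliary Results

#### 3.2.1 Normalization

We first choose countably many comparison controls. Put

$$\Delta(t,u)=(f,L)(t,x_0(t),u)-(f,L)(t,x_0(t),u_0(t))\in\mathbb R^n\times\mathbb R,$$

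and let $Q_1,Q_2,\dots$ be a base of bounded open sets of $\mathbb R^{n+1}$. Apply Theorem 2.1 to the set $\{(t,u)\mid u\in U(t),\ \Delta(t,u)\in Q_j\}$, and extend the selection by $u_0$ outside its domain. This gives measurable controls $u_j$, $j\ge1$, with $u_j(t)\in U(t)$ whenever $u_0(t)\in U(t)$. Each function $\Delta(\cdot,u_j(\cdot))$ is bounded, and

$$\Delta(t,U(t))\subset\operatorname{cl}\{\Delta(t,u_j(t))\mid j\ge1\}\quad\text{for every }t. \tag{3.1}$$

Next we move the optimal process to the origin. Let $\pi$ be the nearest-point projection onto the closure of $\frac\varepsilon2B$. For $j\ge0$ and $x\in\mathbb R^n$, define

$$\begin{aligned}(f_j,L_j)(t,x)&=(f,L)(t,x_0(t)+\pi x,u_j(t))-(f,L)(t,x_0(t),u_0(t)),\\ W(t,x)&=V(t,x_0(t)+\pi x)-V(t,x_0(t)),\\ h(t,x,p)&=\langle p,f_0(t,x)\rangle-L_0(t,x).\end{aligned}$$

On the null set where $u_0(t)\notin U(t)$, set $f_j$ and $L_j$ equal to zero. Then $f_j(t,\cdot)$ and $L_j(t,\cdot)$ are globally Lipschitz of rank $\kappa(t)$, and $W(t,\cdot)$ is globally Lipschitz of rank $K(t)$ with $W(t,0)=0$. The bounded function

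$$(a_j,b_j)(t):=(f_j,L_j)(t,0)$$

equals $\Delta(t,u_j(t))$ a.e., and vanishes identically for $j=0$.

Optimality enters through a single inequality. If $j(\cdot)$ is a step function and $y$ is an absolutely continuous solution of $\dot y=f_{j(\tau)}(\tau,y)$ on $[s,t]$ with $\|y\|\le\varepsilon/2$, then

$$W(s,y(s))\le\int_s^tL_{j(\tau)}(\tau,y(\tau))\,d\tau+W(t,y(t)). \tag{3.2}$$

Indeed, $(x_0+y,u_{j(\cdot)})$ is admissible on $[s,t]$. Concatenation of processes shows that $V$ at its starting point is at most its cost plus $V$ at its endpoint. For $(x_0,u_0)$ this holds with equality, because every tail of a minimizing process is minimizing. Subtracting the two relations gives (3.2).

Call $(t,j)$ a *test point* if

$$\int_t^{t+r}\|(a_j,b_j)(s)-(a_j,b_j)(t)\|\,ds=o(r)\quad\text{as }r\downarrow0.$$

By Lebesgue's differentiation theorem, for almost every $t$ all the pairs $(t,j)$ are test points. The pair $(t,0)$ is a test point for every $t\ge0$.

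#### 3.2.2 Perturbed Problem

For the rest of Section 3.2, fix test points $(t_1,j_1),\dots,(t_N,j_N)$ and a horizon $T$ with

$$0=t_1\le t_2\le\dots\le t_N<T,$$

and put $(\alpha_i,\beta_i)=(a_{j_i},b_{j_i})(t_i)$. Constants denoted by $C$ depend only on these choices and on the data.

For a bounded measurable $e:[0,T]\to\mathbb R^n$, let $x[e]$ be the unique bounded solution of

$$x(t)=e(t)+\int_0^tf_0(s,x(s))\,ds,$$

and define its cost by

$$G(e)=\int_0^TL_0(s,x[e](s))\,ds+W(T,x[e](T)).$$

Then $G(0)=0$. Gronwall's inequality gives $\sup\|x[e]\|\le C\sup\|e\|$ and $\int_0^T\kappa\|x[e]-x[e']\|\le C\int_0^T\kappa\|e-e'\|$. Hence

$$|G(e)-G(e')|\le C\Big(\|e(T)-e'(T)\|+\int_0^T\kappa\|e-e'\|\,ds\Big). \tag{3.3}$$

For $z=(z_1,\dots,z_N)\in(\mathbb R^n)^N$, put $e_z(t)=\sum_{i:\,t_i\le t}z_i$. Thus $x[e_z]$ follows the optimal control and jumps by $z_i$ at $t_i$. The variables of the perturbed problem are jumps $v\in(\mathbb R^n)^N$ and needle lengths $\lambda\in[0,\infty)^N$. Writing $\lambda\alpha=(\lambda_1\alpha_1,\dots,\lambda_N\alpha_N)$, we set

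$$\Phi(v,\lambda)=G(e_{v+\lambda\alpha})+\sum_{i=1}^N\big[\lambda_i\beta_i+W^\circ(t_i,0;-v_i)\big],\qquad r=r(v,\lambda)=\sum_{i=1}^N(\|v_i\|+\lambda_i).$$

The origin minimizes $\Phi$ to first order.

**Lemma 3.1.** $\Phi(v,\lambda)\ge-o(r)$ *as $r\to0$.*

*Proof.* The intervals

$$I_i=[\,t_i+\lambda_1+\dots+\lambda_{i-1},\ t_i+\lambda_1+\dots+\lambda_i)$$

are disjoint, and $I_i\subset[t_i,t_i+r]\subset[0,T)$ for small $r$. Let $j(s)=j_i$ on $I_i$ and $j(s)=0$ elsewhere. Let $y$ solve

$$y(t)=e_v(t)+\int_0^tf_{j(s)}(s,y(s))\,ds,$$

and put $J=\int_0^TL_{j(s)}(s,y(s))\,ds+W(T,y(T))$. Since the $a_{j_i}$ are bounded and $a_0=0$, Gronwall's inequality gives $\sup\|y\|=O(r)$. We estimate $J$ in two ways.

[Step 1]: The state just after the $i$th jump is

$$y_i=v_1+\dots+v_i+\int_0^{t_i}f_{j(s)}(s,y(s))\,ds=O(r),$$

and the state just before it is $y_i-v_i$. Simultaneous jumps are thereby made in the order of their indices. For small $r$, apply (3.2) on $[t_1,t_2],\dots,[t_N,T]$ and add. Since $W(t_1,y_1-v_1)=W(0,0)=0$, the result, combined with (2.1), is

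$$0\le J+\sum_i\big[W(t_i,y_i-v_i)-W(t_i,y_i)\big]\le J+\sum_iW^\circ(t_i,0;-v_i)+o(r). \tag{3.4}$$

[Step 2]: Put $d_i(s)=(f_{j_i}-f_0,\ L_{j_i}-L_0)(s,y(s))$. This differs from $(a_{j_i},b_{j_i})(s)$ by at most $4\kappa(s)\|y(s)\|$. Since $(t_i,j_i)$ is a test point,

$$\int_{I_i}\|d_i(s)-(\alpha_i,\beta_i)\|\,ds\le o(r)+O(r)\int_{t_i}^{t_i+r}\kappa\,ds=o(r). \tag{3.5}$$

Now $y=x[e]$, where

$$e(t)=e_v(t)+\sum_i\int_{I_i\cap[0,t]}(f_{j_i}-f_0)(s,y(s))\,ds.$$

By (3.5), $J=G(e)+\sum_i\lambda_i\beta_i+o(r)$. Also by (3.5), the difference $e-e_{v+\lambda\alpha}$ is uniformly $O(r)$ on $[0,T]$, and uniformly $o(r)$ outside $\bigcup_i[t_i,t_i+r]$. The integral of $\kappa$ over this union tends to zero, so (3.3) gives $G(e)=G(e_{v+\lambda\alpha})+o(r)$. Substituting into (3.4) proves the lemma. $\square$

#### 3.2.3 Necessary Condition for the Perturbed Problem

For $\eta>0$, define

$$D_\eta(t,p;w)=\sup_{\|x\|<\eta,\ 0<\theta<\eta}\frac{h(t,x+\theta w,p)-h(t,x,p)}{\theta}.$$

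The supremum may be taken over a countable set, so $D_\eta$ is measurable in $t$. It is Lipschitz in $p$ of rank $\kappa(t)\|w\|$, and its absolute value is at most $\kappa(t)(1+\|p\|)\|w\|$. As $\eta\downarrow0$, it decreases to $h^\circ(t,0,p;w)$.

**Lemma 3.2.** *For every $\eta>0$ there is an absolutely continuous $p:[0,T]\to\mathbb R^n$ with $\|\dot p\|\le\kappa(1+\|p\|)$ a.e. such that, for all $w\in\mathbb R^n$, $0\le s\le t\le T$ and $1\le i\le N$:*

(a) $\displaystyle\langle p(s)-p(t),w\rangle\le\int_s^tD_\eta(\tau,p(\tau);w)\,d\tau$;

(b) $\langle p(t_i),\alpha_i\rangle\le\beta_i+\eta$;

(c) $\langle-p(t_i),w\rangle\le W^\circ(t_i,0;w)+\eta\|w\|$.

*Proof.* [Step 1]: Convolve $f_0(t,\cdot)$, $L_0(t,\cdot)$ and $W(T,\cdot)$ with a smooth probability density supported in $\delta B$, and call the results $f^\delta$, $L^\delta$ and $W^\delta$. The Lipschitz ranks are preserved, and the functions change by at most $\delta$ times their ranks. Their second derivatives in $x$ are bounded by their ranks times a constant depending on $\delta$.

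Define $h^\delta$, $x^\delta[e]$, $G^\delta$ and $\Phi^\delta$ from these data, leaving the terms $\lambda_i\beta_i+W^\circ(t_i,0;-v_i)$ unchanged. We have $x^\delta[e]=x[e+\tilde e]$, where

$$\tilde e(t)=\int_0^t(f^\delta-f_0)(s,x^\delta[e](s))\,ds$$

has norm at most $C\delta$. Hence (3.3) gives $|\Phi^\delta-\Phi|\le C\delta$ everywhere.

By Lemma 3.1, there is $\rho>0$ such that $\Phi\ge-\eta r/2$ whenever $r\le\rho$. Let $(v,\lambda)$ minimize the continuous function $\Phi^\delta+\eta r$ on the compact set $\{\lambda\ge0,\ r\le\rho\}$. At this point,

$$\tfrac12\eta r\le\Phi+\eta r\le\Phi^\delta+\eta r+C\delta\le\Phi^\delta(0,0)+C\delta\le2C\delta.$$

We may therefore fix $\delta$ so small that $r<\rho$ and the function $x=x^\delta[e_{v+\lambda\alpha}]$ satisfies $\sup\|x\|+\delta<\eta$.

[Step 2]: Let $p$ solve the linear equation

$$-\dot p(t)=\nabla_xh^\delta(t,x(t),p(t)),\qquad p(T)=-\nabla W^\delta(x(T)).$$

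Then $\|\dot p\|\le\kappa(1+\|p\|)$. A difference quotient of $h^\delta$ at $x(t)$ is an average of difference quotients of $h$ at points of $\eta B$. Hence $\langle-\dot p(t),w\rangle\le D_\eta(t,p(t);w)$ a.e., and integration gives (a).

[Step 3]: Add $\zeta\in\mathbb R^n$ to the $i$th jump of $x$, and denote the new solution by $x+\xi$. Then $\xi=0$ before $t_i$. On $[t_i,T]$ the function $\xi$ is absolutely continuous, with $\xi(t_i)=\zeta$ and $\sup\|\xi\|=O(\|\zeta\|)$. Almost everywhere on this interval,

$$\begin{aligned}\frac d{dt}\langle p,\xi\rangle-\big[L^\delta(t,x+\xi)-L^\delta(t,x)\big]&=h^\delta(t,x+\xi,p)-h^\delta(t,x,p)-\langle\nabla_xh^\delta(t,x,p),\xi\rangle\\&=\kappa(t)\,O(\|\zeta\|^2).\end{aligned}$$

Integrating and using the value of $p(T)$, we find that $G^\delta$ changes by

$$-\langle p(t_i),\zeta\rangle+O(\|\zeta\|^2). \tag{3.6}$$

Since $r<\rho$, for small $\theta>0$ we may compare the minimizer with the points obtained by replacing $\lambda_i$ by $\lambda_i+\theta$, or $v_i$ by $v_i-\theta w$. By (3.6) and the sublinearity of $W^\circ(t_i,0;\cdot)$, these two comparisons give

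$$\begin{aligned}0&\le\theta\big[-\langle p(t_i),\alpha_i\rangle+\beta_i+\eta\big]+O(\theta^2),\\ 0&\le\theta\big[\langle p(t_i),w\rangle+W^\circ(t_i,0;w)+\eta\|w\|\big]+O(\theta^2).\end{aligned}$$

Dividing by $\theta$ and letting $\theta\downarrow0$ yields (b) and (c). $\square$

### 3.3 Proof of Theorem 3.1

Let $\mathscr P$ be the set of continuous functions $p:[0,\infty)\to\mathbb R^n$ such that

$$\|p(0)\|\le K(0)+1,\qquad\|p(t)-p(s)\|\le\int_s^t\kappa(1+\|p\|)\,d\tau\quad(0\le s\le t).$$

Its members are locally absolutely continuous. By Gronwall's inequality and the Arzelà–Ascoli theorem, $\mathscr P$ is compact for uniform convergence on bounded intervals.

Take a finite set $S$ of test points containing $(0,0)$, a horizon $T$ exceeding all the times in $S$, and $\eta\in(0,1)$. Let $\mathscr P(S,T,\eta)$ consist of those $p\in\mathscr P$ that satisfy (a), (b) and (c) of Lemma 3.2 for these choices. This set is closed, because $D_\eta$ is Lipschitz in $p$ with a locally integrable rank. It is nonempty: the arc given by Lemma 3.2, continued as a constant after $T$, belongs to it, since (c) at $t_1=0$ gives $\|p(0)\|\le K(0)+\eta$.

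The sets $\mathscr P(S,T,\eta)$ shrink as $S$ and $T$ increase and $\eta$ decreases. They therefore have the finite intersection property, and some $p$ belongs to all of them. We check the three conclusions for this $p$.

Letting $\eta\downarrow0$ in (a) gives, by dominated convergence,

$$\langle p(s)-p(t),w\rangle\le\int_s^th^\circ(\tau,0,p(\tau);w)\,d\tau\qquad(0\le s\le t,\ w\in\mathbb R^n).$$

Differentiate this for each $w$ in a countable dense set, and use continuity in $w$. It follows that $-\dot p(t)\in\partial_xh(t,0,p(t))$ a.e. For a.e. $t$ and for $x$ near $0$, the functions $h(t,x,p(t))$ and $H_P(t,x_0(t)+x,u_0(t),p(t))$ differ by a term independent of $x$. This proves (i).

For almost every $t$, all the pairs $(t,j)$ are test points, so (b) gives $\langle p(t),a_j(t)\rangle\le b_j(t)$ for every $j$. By (3.1), for almost every $t$ we then have $\langle p(t),a\rangle\le b$ for all $(a,b)\in\Delta(t,U(t))$. Since $u_0(t)\in U(t)$ a.e., this is (ii).

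Finally, $(t,0)$ is a test point for every $t\ge0$. Thus (c) gives

$$\langle-p(t),w\rangle\le W^\circ(t,0;w)=V^\circ(t,x_0(t);w)\qquad(t\ge0,\ w\in\mathbb R^n),$$

which is (iii). $\square$
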